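\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{Sl}{Corollary}
\newtheorem{Statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf On the largest $1$-convex subset of random points in~the~$d$-dimensional spherical layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take $n$ independent uniform points in the layer between the spheres of radii $r$ and $1$ in $\mathbf{R}^d$, where $r$ is fixed and $d\to\infty$. The vertices of their convex hull form a $1$-convex set, that is, a set in convex position. We ask whether the sample has a larger $1$-convex subset. We show that one appears at $n=\beta(r)^{d+o(d)}$ and find $\beta(r)$. It equals the golden ratio $\varphi$ for $r\leq\varphi^{-1/2}$ and exceeds $\varphi$ for thinner layers. For $r<\varphi^{-1/2}$ the transition occurs at $n$ of order $d^{3/(\varphi\sqrt5)}\varphi^d$. There the excess of the largest $1$-convex subset over the vertex set has a Poisson limit law with an explicit mean.
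\end{abstract}

\section{Introduction}

A finite set in $\mathbf{R}^d$ is \emph{$1$-convex} if none of its points lies in the convex hull of the others. Write $B_d$ for the unit ball, $\gamma_d$ for its volume, and $\mu$ for the uniform distribution on the layer $B_d\setminus rB_d$, $0\leq r<1$. Let $M_n=\{X_1,\ldots,X_n\}$ consist of independent points with distribution $\mu$.

Sidorov \cite{S} proved that $M_n$ is $1$-convex with probability greater than $1-\alpha$ if
\begin{equation}\label{sid}
n<\sqrt{\alpha2^d(1-r^d)}.
\end{equation}
He compared this with a bound of Gorban and Tyukin \cite{GT}, whose asymptotics he found to change at the radius
$$
r_0=\sqrt{\frac{\sqrt5-1}{2}}=\varphi^{-1/2},\qquad\mbox{where }\varphi=\frac{\sqrt5+1}{2}.
$$
The factor $1-r^d$ in (\ref{sid}) was removed in \cite{SZ}. For the ball the base $\sqrt2$ is exact: B\'ar\'any and F\"uredi \cite{BF} showed that $d^{3/4+\varepsilon}2^{d/2}$ points are $1$-convex with probability tending to $0$.

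A sample that is not $1$-convex can be repaired by keeping only the set $V_n$ of vertices of $\conv M_n$. \emph{Is this the cheapest repair?} It need not be, since discarding one vertex may uncover two interior points. Let $L_n$ be the largest cardinality of a $1$-convex subset of $M_n$, and put
$$
D_n=L_n-|V_n|\geq0.
$$

Finding a largest $1$-convex subset is NP-hard already in $\mathbf{R}^3$ \cite{GKW}. For random points in a planar convex body, Ambrus and B\'ar\'any \cite{AB} showed that $n^{-1/3}\E L_n$ converges. In a ball of fixed dimension, $L_n$ is at most of order $n^{(d-1)/(d+1)}$; see \cite{An}. We know of no earlier comparison of $L_n$ with $|V_n|$ in growing dimension.

We prove that for fixed $r\leq r_0$ the vertex set is exactly optimal, with probability tending to $1$, up to $n=\varphi^{d+o(d)}$, and that it is not optimal afterwards. The radius $r_0$ is critical for this problem: beyond it the base of the threshold depends on $r$. Theorem~1 gives the base for every fixed $r$. Theorem~2 and Corollary~1 give the limit law at the threshold for $r<r_0$. For $r\geq r_0$ we locate the threshold only up to a factor $e^{o(d)}$.

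\section{Main result}

For $b\geq1$ put
$$
\kappa_r(b)=\Bigl(b-\frac1b\Bigr)\Bigl(1-\sqrt{\bigl(1-(1-r^2)b^2\bigr)_+}\Bigr)^2,
$$
where $a_+=\max(a,0)$. This function is continuous and increases strictly from $0$ to $\infty$. Let $\beta(r)$ be the root of $\kappa_r(b)=1$.

\begin{Th}
Let $0\leq r<1$ be fixed, $d\to\infty$ and $n^{1/d}\to b\in[1,\infty]$.
\begin{enumerate}
\item[\rm 1.] If $b<\beta(r)$, then $P(D_n=0)\to1$.
\item[\rm 2.] If $\beta(r)<b<\infty$, then $D_n^{1/d}\to\kappa_r(b)>1$ in probability.
\item[\rm 3.] If $b=\infty$, then $P(D_n=0)\to0$.
\end{enumerate}
\end{Th}

The proof rests on three statements, in which $1<b<\infty$. We write $\hat x=x/|x|$, and ``whp'' means ``with probability tending to $1$''. The letter $c$ denotes positive constants independent of $d$. Put
$$
\sigma=n^{-1/d},\qquad \rho=\sqrt{1-\sigma^2},\qquad \delta=d^{-1/4},\qquad q(t)=\rho\Bigl(\sigma-\sqrt{(t^2-\rho^2)_+}\Bigr),\qquad q=q(r).
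$$
Then $n^3q^{2d}=(\kappa_r(b)+o(1))^d$ and $nq^d\leq\rho^d$.

For a unit vector $u$, let $\gamma_dv(p)$ be the volume of the cap $\{z\in B_d:(z,u)\geq p\}$. Its $\mu$-measure lies between $v(p)$ and $v(p)/(1-r^d)$ when $p>0$. Let $s=\sqrt{1-p^2}$ and $f(p)=-v'(p)=\gamma_{d-1}s^{d-1}/\gamma_d$. Integration by parts gives, uniformly for $p\in(0,1)$ bounded away from $0$,
\begin{equation}\label{cap}
v(p)=\frac{f(p)s^2}{(d+1)p}\Bigl(1-\frac{s^2}{dp^2}+O(d^{-2})\Bigr)\sim\frac{s^{d+1}}{p\sqrt{2\pi d}}.
\end{equation}

It is known that the hull of exponentially many uniform points in the ball or on the sphere has its facets at distance about $\rho$ from the origin; compare \cite{BC,BO}. We need the following version.

\begin{Statement}
Let $G$ be the event that, for every unit vector $u$, at least $4$ points $z\in M_n$ satisfy $(z,u)\geq\rho-\delta$ and at most $\sqrt d-1$ satisfy $(z,u)\geq\rho+\delta$. Then $P(G)\geq1-\exp(-cd^{5/4})$ for large $d$.
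\end{Statement}

\textsc{Proof.} It suffices to check the two conditions with $\delta/2$ in place of $\delta$ on a $\delta/2$-net of the sphere. Such a net can be chosen with $e^{O(d\ln d)}$ elements. By (\ref{cap}), the expected numbers of points in the two caps are at least $e^{c\delta d}$ and at most $e^{-c\delta d}$, respectively. For a given $u$, each condition therefore fails with probability at most $e^{-c\delta d^{3/2}}$. Now take the union bound.\eop

Call a finite set $A\subset B_d$ in general position \emph{round} if $\conv A\supset(\rho-\delta)B_d$ and each half-space $(z,u)\geq\rho+\delta$, $|u|=1$, contains at most $\sqrt d$ of its points. On $G$, the set $M_n$ stays round after any three points are deleted, and almost surely also when a given point of $B_d$ is then added. For a facet $F$ let $K_F$ be the pyramid $\conv(F\cup\{0\})$.

\begin{Statement}
Let $0\leq t\leq t_1$, where $t_1<1$ is fixed. Let $\mathcal F$ be a finite family of simplices with a common vertex $z$, each a facet of the hull of some round set. Suppose that almost every point lies in at most $d+1$ of the pyramids $K_F$, $F\in\mathcal F$. Then
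$$
\Vol\Bigl(\bigcup_{F\in\mathcal F}K_F\setminus tB_d\Bigr)\leq\gamma_d\,q(t)^d\,e^{O(d^{7/8})}.
$$
\end{Statement}

\textsc{Proof.} Let $F\in\mathcal F$ have vertices $z_1,\ldots,z_d$ and lie in the hyperplane $(x,u)=p$, where $u$ is the outer unit normal. Roundness gives $|p-\rho|\leq\delta$. Put $\eta=2\sqrt\delta$ and $k=\lfloor\sqrt d\rfloor$.

Let $w\perp u$ be a unit vector. If $(z_i,w)\geq\eta$, then the component of $z_i$ in the direction of $pu+\eta w$ is at least $\sqrt{p^2+\eta^2}\geq\rho+\delta$. So this happens for at most $k$ indices $i$. For a point $x=\sum\lambda_iz_i$ of $F$, take $w$ in the direction of $x-pu$. We get
\begin{equation}\label{foot}
|x-pu|=\sum\lambda_i(z_i,w)\leq\sigma\lambda^*+O(\eta),
\end{equation}
where $\lambda^*$ is the sum of the $k$ largest $\lambda_i$.

If $x$ is uniform in $F$, the sum of $k$ given $\lambda_i$ is distributed as the $k$-th smallest of $d-1$ independent uniform points of $[0,1]$. Consequently
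\begin{equation}\label{dir}
P(\lambda^*\geq a)\leq d^{2k}(1-a)^{d-k}\qquad(a\leq1).
\end{equation}
Put $\tau=\sqrt{(t^2-\rho^2)_+}$. The inequality $|x|>t$ implies $|x-pu|\geq\tau-O(\eta)$, and so $\lambda^*\geq\tau/\sigma-O(\eta)$. The number $1-\tau/\sigma$ is bounded away from $0$. A uniform point of $K_F$ is a uniform point of $F$ multiplied by a scalar from $[0,1]$. Therefore
\begin{equation}\label{frac}
\Vol(K_F\setminus tB_d)\leq(1-\tau/\sigma)^de^{O(d^{7/8})}\Vol(K_F).
\end{equation}

By (\ref{foot}) and (\ref{dir}) with $a=\eta$, at least half of $F$ lies within $O(\eta)$ of $pu$. Since $(z,u)=p$, the distance from $pu$ to the line $\mathbf{R}z$ is $p\sqrt{1-p^2/|z|^2}\leq\rho\sigma+O(\delta)$. Thus at least half of each $K_F$ lies in one and the same cylinder of length $2$ and radius $\rho\sigma+O(\eta)$. It follows that
$$
\sum_{F\in\mathcal F}\Vol(K_F)\leq4(d+1)\gamma_{d-1}(\rho\sigma+O(\eta))^{d-1}.
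$$
Combining this with (\ref{frac}) gives the required bound.\eop

Put $C(y,A)=\conv(A\cup\{y\})\setminus\conv A$. If $A$ and $A\cup\{y\}$ are round, this set is covered by the pyramids over the facets of $\conv(A\cup\{y\})$ that have $y$ as a vertex. In that case
\begin{equation}\label{cell}
\Vol(C(y,A)\setminus tB_d)\leq\gamma_d\,q(t)^d\,e^{O(d^{7/8})}.
\end{equation}

By a \emph{triple} $(y;x,x')$ we mean a point $y$ together with an unordered pair of two other points. A triple from $M_n$ is an \emph{exchange} if $x,x'\in C(y,M_n\setminus\{x,x',y\})$. Let $S_n$ be the number of exchanges. By (\ref{cell}) and Statement~1,
\begin{equation}\label{ES}
\E S_n\leq n^3q^{2d}e^{o(d)}.
\end{equation}
The next statement bounds the gain from all other ways of modifying $V_n$, however many points they involve.

\begin{Statement}
Whp $D_n\leq S_n+Z_n$, where $Z_n$ is a nonnegative integer random variable with $\E Z_n\leq n^3q^{2d}e^{-cd}$.
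\end{Statement}

\textsc{Proof.} Write $V=V_n$ and $I=M_n\setminus V$. If $V$ is not round, put $Z_n=0$. Otherwise let $\mathcal F$ consist of the facets of $\conv V$ and the facets of all $\conv(V\setminus\{y\})$, $y\in V$, for which $V\setminus\{y\}$ is round.

For almost every $x$, the ray from $0$ through $x$ meets a single facet of each of these polytopes. Let $F_x$ be the facet of $\conv V$ that it meets. Deleting a point that is not a vertex of $F_x$ leaves $F_x$ a facet. So $x$ lies in at most $d+1$ pyramids $K_F$, $F\in\mathcal F$. Let $U(x)\subset V$ be the set of vertices of all $F\in\mathcal F$ with $x\in K_F$. Then $|U(x)|\leq d(d+1)$, and Statement~2 gives
\begin{equation}\label{U}
\mu\{x:z\in U(x)\}\leq q^de^{o(d)}\quad(z\in V),\qquad \mu(\conv V)\leq nq^de^{o(d)}.
\end{equation}

Join $x,x'\in I$ by an edge if $U(x)\cap U(x')\neq\emptyset$. Let $Z_n$ be the number of ordered paths with three vertices in this graph. Deleting three points of $I$ does not change $V$. We may therefore condition on the other $n-3$ points and apply (\ref{U}):
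$$
\E Z_n\leq n^3\cdot nq^d\cdot\bigl(d(d+1)q^d\bigr)^2e^{o(d)}\leq n^3q^{2d}\rho^de^{o(d)}.
$$
In the same way, the second bound in (\ref{U}) shows that $|I|=o(n)$ whp.

Since $n/d\to\infty$, the proportion of sample points in a half-space differs from its $\mu$-measure by $o(1)$, whp for all half-spaces at once \cite{VC}. So we may assume that $G$ holds, that $|V|>2n/3+1$, and that any set of more than $2n/3$ sample points has $0$ in its hull.

Let $W$ be a largest $1$-convex subset, and call the points of $M_n\setminus W$ discarded. Then $D_n$ equals $|I|$ minus the number of discarded points. Since $|W|\geq|V|$, we have $0\in\conv(W\setminus\{x\})$ for all $x$. This gives the following rule:
\begin{equation}\label{rule}
\mbox{if $x\in I\cap W$, $F\in\mathcal F$ and $x\in K_F$, then some vertex of $F$ is discarded.}
\end{equation}

With each component $\Gamma$ of the graph associate the set $\Gamma\cup\bigcup_{x\in\Gamma}U(x)$. These sets are disjoint, and by (\ref{rule}) each contains a discarded point. Define the gain of $\Gamma$ as $|\Gamma|$ minus the number of discarded points in its set. Then $D_n$ is at most the sum of the gains. A component with one vertex has gain at most $0$. A component with $j\geq3$ vertices has gain at most $j-1$ and contributes at least $2(j-2)\geq j-1$ to $Z_n$.

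There remains a component $\Gamma=\{x,x'\}$ whose set contains exactly one discarded point $y$. By (\ref{rule}), both $x$ and $x'$ belong to $W$, and $y$ is a vertex of $F_x$ and of $F_{x'}$. For any other $x''\in I$ the point $y$ is not a vertex of $F_{x''}$, so $x''\in\conv(V\setminus\{y\})$. Hence
$$
\conv(V\setminus\{y\})=\conv(M_n\setminus\{x,x',y\}),
$$
and $V\setminus\{y\}$ is round because $G$ holds. If $x$ or $x'$ belonged to this polytope, (\ref{rule}) would give a second discarded point in the set of $\Gamma$. So $(y;x,x')$ is an exchange, and there are at most $S_n$ such components.\eop

For lower bounds, call a triple $(y;x,x')$ from $M_n$ \emph{profitable} if $x,x'\notin V_n$ and both are vertices of $\conv(M_n\setminus\{y\})$. Given disjoint profitable triples, we can remove all their points $y$ from $V_n$ and add all their points $x,x'$. The resulting set is $1$-convex. Thus
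\begin{equation}\label{low}
\mbox{if there are $j$ disjoint profitable triples, then }D_n\geq j.
\end{equation}

\textsc{Proof of Theorem 1.} The case $b=1$ follows from (\ref{sid}). For $1<b<\infty$, part 1 and the upper bound in part 2 follow from (\ref{ES}), Statement~3 and Markov's inequality.

Both lower bounds use the same construction, with numbers $t_0,w_0\in(0,1)$ to be chosen later. Put $\eta=w_0^2/d$. For $1-\eta\leq|y|\leq1$ let
$$
T(y)=\{t\hat y+w:\ w\perp y,\ \ t_0\leq t\leq t_0+\eta,\ \ w_0\leq|w|\leq(1+1/d)w_0\}.
$$
Let $H(x)=\{z:(z,x)\geq|x|^2\}$. Suppose that, uniformly in such $y$ and in $x\in T(y)$,
\begin{enumerate}
\item[(a)] $r<|x|<1-\eta$, \ $n\mu(T(y))\to0$, \ $n\mu(H(x))\to0$;
\item[(b)] $P(x\in\conv(M_{n-3}\cup\{y\}))\to1$.
\end{enumerate}
Together these force $y\in H(x)$ for large $d$.

Count the triples from $M_n$ with $|y|\geq1-\eta$ and $x,x'\in T(y)$. We have $\mu(T(y))\asymp w_0^{d+1}/\sqrt d$ and $\mu\{|y|\geq1-\eta\}\asymp w_0^2$. So the expected count is
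$$
\nu\asymp n^3w_0^{2d+4}/d.
$$
The expected number of pairs of distinct intersecting triples is $o(\nu)$. Indeed, the second triple has a new point, and each new point lies in a set $T(\cdot)$ or $H(\cdot)$ of measure $o(1/n)$ determined by an earlier point. In particular the count has variance $O(\nu)$.

If $x=t\hat y+w$ and $x'=t'\hat y+w'$ lie in $T(y)$ and $x'\in H(x)$, then $(w,w')\geq(1-1/d)w_0^2$. This holds for a fraction $o(1)$ of the pairs. So, with conditional probability $1-o(1)$, a counted triple satisfies $H(x)\cap M_n=\{x,y\}$, $H(x')\cap M_n=\{x',y\}$ and $x,x'\notin V_n$. Such a triple is profitable. If $\nu\to\infty$, the inequalities of Chebyshev and Markov and (\ref{low}) give $D_n\geq\nu/2$ whp.

Now let $\beta(r)<b<\infty$, and mark limits as $d\to\infty$ by a bar. In the plane, draw the upper tangent segment from $(1,0)$ to the disc $\bar\rho B_2$. It has length $\bar\sigma$ and ends at $(\bar\rho^2,\bar\rho\bar\sigma)$. Its point of norm $\max(r,\bar\rho)$ has ordinate $\bar q$. Near this point fix $(t_0,w_0)$ in the interior of $\conv(\bar\rho B_2\cup\{(1,0)\})$, with norm greater than $\max(r,\bar\rho)$ and with $w_0<\bar q$.

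Then (a) follows from (\ref{cap}) and $nq^d\leq\rho^d$. For large $d$ we have $T(y)\subset\conv((\rho-\delta)B_d\cup\{y\})$, so (b) follows from Statement~1. Finally $\nu^{1/d}\to b^3w_0^2$, which can be made arbitrarily close to $\kappa_r(b)$. This gives part 2.

Let $b=\infty$. Define $\varepsilon$ by $n\varepsilon^{d+1}=2^{-d}$, so that $\varepsilon\to0$. Take $t_0=1-\varepsilon^2/2$ and $w_0=\varepsilon/20$. Then $\varepsilon^2/2\leq1-|x|^2\leq\varepsilon^2$ on $T(y)$, and (a) follows from (\ref{cap}). Also $\nu\geq\varepsilon^{1-d}e^{-O(d)}\to\infty$.

To check (b), suppose that a unit vector $u$ satisfies $(x,u)>(z,u)$ for all $z\in M_{n-3}\cup\{y\}$. Whp $0\in\conv M_{n-3}$, and then $(x,u)>0$. The angle $\psi$ between $u$ and $y$ satisfies $|w|\sin\psi>(|y|-t)\cos\psi$, so $\psi\geq(10-o(1))\varepsilon$. The angle between $u$ and $x$ is therefore at least $9\varepsilon$.

The cap $(z,u)\geq(\hat x,u)$ is free of points of $M_{n-3}$. It contains a cap of angular radius $9\varepsilon$ whose axis makes the angle $9\varepsilon$ with $x$. By passing to an $\varepsilon$-net of these axes, we see that one of $e^{O(d)}$ fixed caps of angular radius $8\varepsilon$ is empty. By (\ref{cap}) each of them has measure at least $3^d/n$, so this has probability $o(1)$. This gives part 3.\eop

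\section{The limit law}

When the hole lies well inside $\rho B_d$, the number of exchanges can be found asymptotically.

\begin{Th}
Let $0\leq r<1$ be fixed, $d\to\infty$, $n^{1/d}\to b\in(1,\infty)$ and $r^2<1-b^{-2}$. With $\sigma=n^{-1/d}$ and $\rho=\sqrt{1-\sigma^2}$, put
$$
\Lambda=\frac{\sigma^2}{2\rho^4(1+\rho^2)}\left(\frac{e^2\sigma^2}{2\pi\rho^2d^3}\right)^{\sigma^2/\rho^2}n\rho^{2d}.
$$
\begin{enumerate}
\item[\rm 1.] If $\Lambda\to\lambda<\infty$, then $D_n$ converges in distribution to the Poisson law with mean $\lambda$.
\item[\rm 2.] If $\Lambda\to\infty$, then $D_n/\Lambda\to1$ in probability.
\end{enumerate}
\end{Th}

Under these assumptions $q=\rho\sigma$ for large $d$, and $\Lambda=n^3q^{2d}d^{O(1)}$. The constant comes from a classical kind of integration over facets. The Gamma distribution that arises in it also appears in \cite{BO}, for points on the sphere.

\begin{Statement}
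Let $m(y)=\E\,\mu(C(y,M_{n-3}))$. Under the assumptions of Theorem~2,
$$
\frac{n^3}{2}\int m(y)^2\,d\mu(y)\sim\Lambda.
$$
\end{Statement}

\textsc{Proof.} Up to a null set, $C(y,M_{n-3})$ is the disjoint union of the simplices with apex $y$ over the facets visible from $y$. A facet $F$ in the hyperplane $(x,u)=p$ contributes the volume $\Vol_{d-1}(F)((y,u)-p)_+/d$. On $G$ all facets have $|p-\rho|\leq\delta$, and the simplices miss the hole. So we may sum only over such $p$, with an error $O(\exp(-cd^{5/4}))$ in $m(y)$. We omit this error below.

Let $\omega$ be the uniform distribution on the unit sphere. The affine Blaschke--Petkantschin formula \cite[Section 7.2]{SW} expresses the volume element of $d$ points as
$$
(d-1)!\,d\gamma_d\,\Vol_{d-1}(F)\ \mathrm{d}p\ \mathrm{d}\omega(u)
$$
times their volume element in the hyperplane $(x,u)=p\geq0$. Here $F$ is the simplex that they span. For $d$ independent uniform points in a $(d-1)$-dimensional ball of radius $s$, expanding the squared determinant gives
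$$
\E\Vol_{d-1}(F)^2=\frac{d}{(d-1)!}\Bigl(\frac{s^2}{d+1}\Bigr)^{d-1}.
$$
In our range $nv(p)=e^{o(d)}$, so the other points miss the cap with probability $(1+o(1))e^{-nv(p)}$. Put $h(y,p)=\int((y,u)-p)_+\,\mathrm{d}\omega(u)$. Then
$$
m(y)=(1+o(1))\frac{n^d}{(d-1)!}\int_{\rho-\delta}^{\rho+\delta}f(p)^d\Bigl(\frac{s^2}{d+1}\Bigr)^{d-1}e^{-nv(p)}h(y,p)\,\mathrm{d}p.
$$
Let $a=\sigma^2/\rho^2$. By (\ref{cap}), $(fs^2/(d+1))^{d-1}\sim e^a(pv)^{d-1}$. The substitution $\zeta=nv(p)$ gives
\begin{equation}\label{gamma}
m(y)=(1+o(1))\,e^a\int_{|p-\rho|\leq\delta}p^{d-1}h(y,p)\,\frac{\zeta^{d-1}e^{-\zeta}}{(d-1)!}\,\mathrm{d}\zeta.
\end{equation}

Under $\omega$ the coordinate $u_1$ has the same law as a coordinate of a uniform point of $B_{d-2}$. So (\ref{cap}) gives $\omega\{u_1\geq t\}\sim f(t)/(td)$. Write $|y|=e^{-\xi/d}$. For bounded $\xi$, integration in $t$ and the relation $-v'/v\sim pd/s^2$ give
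$$
h(y,p)\sim\frac{v(p/|y|)}{\rho d}\sim\frac{v(p)}{\rho d}\,e^{-\xi/a}.
$$
Since $h$ increases with $|y|$, it follows that $h(y,p)=\frac{\zeta}{n\rho d}(e^{-\xi/a}+o(1))$ uniformly in $y$.

Define $p_*$ by $nv(p_*)=d$. By (\ref{cap}),
\begin{equation}\label{logder}
\frac{\mathrm{d}\ln p}{\mathrm{d}\ln\zeta}=-\frac{s^2}{p^2d}\,(1+O(1/d)).
\end{equation}
Hence $p^{d-1}=p_*^{d-1}(\zeta/d)^{-a+o(1)}$ throughout (\ref{gamma}). Under the Gamma density in (\ref{gamma}), $\zeta/d\to1$ in probability, and its moments of each fixed real order stay bounded. Therefore, uniformly in $y$,
$$
m(y)=\frac{e^ap_*^d}{n\rho^2}\bigl(e^{-\xi/a}+o(1)\bigr).
$$
We have $nv(\rho)\sim\sqrt{a/(2\pi d)}$. So (\ref{logder}) gives first $p_*-\rho=O(d^{-1}\ln d)$ and then $p_*^{2d}\sim\rho^{2d}(a/(2\pi d^3))^a$. Under $\mu$ the variable $\xi$ is asymptotically standard exponential. Thus $\int e^{-2\xi/a}\,d\mu\sim a/(a+2)=\sigma^2/(1+\rho^2)$, and multiplying these factors gives $\Lambda$.\eop

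\textsc{Proof of Theorem 2.} We localize the exchanges and apply the method of moments. Put $\theta=1/\ln d$ and
$$
Q=\{x:\rho-\delta\leq|x|\leq\rho(1+\theta^2/4)\},\qquad R(x)=\{z\in B_d:(z,\hat x)\geq\rho-2\theta\}.
$$
Fix a number $a_0$ with $\lim\rho<a_0<1$. Call $x,x'\in Q$ \emph{separated} if $(\hat x,\hat x')\leq a_0$. The estimates for caps of the ball and of the sphere give, uniformly in $x\in Q$ and $y\in B_d$,
\begin{equation}\label{a}
n\mu(R(x))\leq e^{o(d)},\qquad n\mu\{x'\in Q:y\in R(x')\}\leq\rho^de^{o(d)},
\end{equation}
\begin{equation}\label{b}
n\mu\{x'\in Q:\ x,x'\mbox{ are not separated}\}\leq\rho^de^{-cd}.
\end{equation}
For separated $x,x'$ we also have
\begin{equation}\label{c}
x'\notin R(x),\qquad n\mu(R(x)\cap R(x'))\leq e^{-cd}.
\end{equation}
The last bound holds because the intersection lies in a cap at distance $2(\rho-2\theta)/|\hat x+\hat x'|\geq\rho+c$ from the origin.

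Say that $A\subset B_d$ \emph{covers} $x\in Q$ if for each unit vector $u$ with $|u-\hat x|\leq\theta$ there is $z\in A$ with $(z,u)\geq(x,u)$. Any such $z$ satisfies $(z,\hat x)\geq|x|(1-\theta^2/2)-\theta\geq\rho-2\theta$. So covering depends only on $A\cap R(x)$. For all other unit vectors $u$,
$$
(x,u)\leq\rho(1+\theta^2/4)(1-\theta^2/2)\leq\rho-\delta.
$$
So a round set $A$ covers $x$ if and only if $x\in\conv A$.

Call $(y;x,x')$ a \emph{candidate} if $x,x'\in Q$ are separated, $y\notin Q$, and $y\in R(x)\cap R(x')$. Let $S'_n$ count the candidates from $M_n$ in which each of $x,x'$ is covered by $M_n\setminus\{x,x'\}$ but not by $M_n\setminus\{x,x',y\}$. On $G$ these are exactly the exchanges that are candidates. By the first part of (\ref{c}), they are then profitable.

\emph{Almost all exchanges are candidates.} Apply (\ref{cell}) with $t=\rho(1+\theta^2/4)$. On $G$ it gives
\begin{equation}\label{outside}
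\mu(C(y,M_{n-3})\setminus Q)\leq q^de^{-c\theta d}.
\end{equation}
Combined with (\ref{cell}) for $t=r$, this shows that the expected number of exchanges with $x\notin Q$ or $x'\notin Q$ is $o(\Lambda)$. On $G$, every other exchange has $y\in R(x)\cap R(x')$. By (\ref{a}), the expected number of all triples with $x,x'\in Q$ and $y\in R(x)\cap R(x')$ is at most $\Lambda e^{o(d)}$. By (\ref{b}) and $\mu(Q)\leq e^{-cd}$, those that are not candidates contribute at most $\Lambda e^{-cd}$. Hence $\E|S_n-S'_n|=o(\Lambda)$.

\emph{Intersecting candidates.} Fix $k\geq2$. We claim that the expected number of $k$-tuples of distinct candidates from $M_n$ that are not pairwise disjoint is at most
\begin{equation}\label{overlap}
e^{-cd}(\Lambda+\Lambda^{k-1}).
\end{equation}
Order the triples so that the first two intersect, and integrate over them in turn. A triple disjoint from the earlier ones contributes a factor at most $\Lambda e^{o(d)}$. In any other triple, by (\ref{a}), a new point $y$ contributes at most $e^{o(d)}$ and a new point of $Q$ at most $\rho^de^{o(d)}$. The second triple has either a new point of $Q$, or the same pair $x,x'$ as the first and a new $y$. By (\ref{c}) it contributes at most $e^{-cd}$ in the latter case too. This proves (\ref{overlap}).

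Statement~3 now bounds $D_n$ from above, while (\ref{low}) and (\ref{overlap}) with $k=2$ bound it from below. Together they show that whp $|D_n-S'_n|$ is at most a random variable with mean $o(\Lambda)$. So it suffices to prove the theorem for $S'_n$.

\emph{Disjoint candidates.} Let $\Pi$ be a Poisson process with intensity $n\mu$. If $j$ is fixed and $n\mu(B)\leq e^{o(d)}$, then the total variation distance between $M_{n-j}\cap B$ and $\Pi\cap B$ is at most $n\mu(B)^2+j\mu(B)\leq e^{-cd}$.

For $x\in Q$ let $g(x,y)$ be the probability that $x$ is covered by $\Pi\cup\{y\}$ but not by $\Pi$. This event requires $y\in R(x)$. By (\ref{a}) and (\ref{outside}), uniformly in $y$,
$$
\int_Qg(x,y)\,d\mu(x)=m(y)+O(q^de^{-c\theta d}).
$$
By Statement~4, the integral of $\frac{n^3}{2}g(x,y)g(x',y)$ over $y$ and $x,x'\in Q$ is $(1+o(1))\Lambda$. As shown above, restricting it to candidates changes it by $o(\Lambda)$.

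Now fix $k\geq1$ and integrate over the positions of $k$ disjoint candidates. Exclude the positions in which two points of $Q$ from different triples are not separated, or the point $y$ of one triple lies in a cap $R(x)$ of another. Rotating the triples independently shows that the excluded positions form a fraction at most $e^{-cd}$ of the total.

In the remaining positions, each of the $2k$ caps $R(x)$ contains, of the $3k$ chosen points, only $x$ and its own $y$. Replace the other $n-3k$ points by $\Pi$, and then by $2k$ independent copies of $\Pi$, one for each cap. By the total variation bound and (\ref{c}), each step changes probabilities by $O(e^{-cd})$. So all $k$ candidates are counted in $S'_n$ with probability
$$
\prod_{i=1}^kg(x_i,y_i)g(x'_i,y_i)+O(e^{-cd}).
$$
After integration and summation over the labels of the points, the product gives $(1+o(1))\Lambda^k$. All the errors give at most $e^{-cd}(\Lambda e^{o(d)})^k$. Adding (\ref{overlap}), we obtain $\E S'_n\sim\Lambda$ and, for $k\geq2$,
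$$
\E\,S'_n(S'_n-1)\cdots(S'_n-k+1)=(1+o(1))\Lambda^k+o(\Lambda+\Lambda^{k-1}).
$$
Part 1 follows by the method of moments, and part 2 by Chebyshev's inequality.\eop

It remains to make the threshold explicit and to set it beside (\ref{sid}).

\begin{Sl}
The threshold has the following properties.
\begin{enumerate}
\item[\rm 1.] If $0\leq r\leq r_0$, then $\beta(r)=\varphi$.
\item[\rm 2.] If $r_0<r<1$, then $\beta(r)>\varphi$. Moreover, $\beta(r)\sim(1-r)^{-2/5}$ as $r\to1$.
\item[\rm 3.] Let $0\leq r<r_0$ and $t>0$ be fixed, $d\to\infty$ and $n\sim tn_*$, where
$$
n_*=(2\varphi)^{1/\sqrt5}\left(\frac{2\pi\varphi\,d^3}{e^2}\right)^{1/(\varphi\sqrt5)}\varphi^d=1.84\ldots\cdot d^{\,0.829\ldots}\,\varphi^d.
$$
Then $D_n$ converges in distribution to the Poisson law with mean $t^{\sqrt5}$. In particular,
$$
P(V_n\mbox{ is a largest $1$-convex subset of }M_n)\to\exp\bigl(-t^{\sqrt5}\bigr).
$$
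\end{enumerate}
\end{Sl}

\textsc{Proof.} The first factor of $\kappa_r(b)$ equals $1$ at $b=\varphi$. The second is at most $1$, with equality exactly when $(1-r^2)b^2\geq1$. For $b=\varphi$ this condition reads $r\leq r_0$. Also $\kappa_r(t(1-r)^{-2/5})\to t^5$ as $r\to1$ for each $t>0$. Since $\kappa_r$ is strictly increasing, parts 1 and 2 follow.

For part 3 write $n=\ell\varphi^d$, where $\ln\ell=O(\ln d)$. Then
$$
\rho^2=\frac1\varphi\Bigl(1+\frac{2\ln\ell}{\varphi d}+o(1/d)\Bigr),\qquad\frac{\sigma^2}{\rho^2}=\frac1\varphi+O\Bigl(\frac{\ln d}{d}\Bigr).
$$
Hence $n\rho^{2d}\sim\ell^{1+2/\varphi}=\ell^{\sqrt5}$, and
$$
\Lambda\sim\frac{\ell^{\sqrt5}}{2\varphi}\left(\frac{e^2}{2\pi\varphi\,d^3}\right)^{1/\varphi}=\Bigl(\frac{n}{n_*}\Bigr)^{\sqrt5}.
$$
Theorem~2 applies because $1-\varphi^{-2}=r_0^2>r^2$.\eop

Thus for $r\leq r_0$ the vertex set remains optimal for samples larger than the bound (\ref{sid}) by a factor $(\varphi/\sqrt2)^{d+o(d)}$. The radius $r_0$ enters through the balance $n\rho^{2d}=1$, that is, $\rho^4+\rho^2=1$. The same equation separates the asymptotic regimes of the Gorban--Tyukin bound in \cite{S}.

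\begin{thebibliography}{99}

\bibitem{AB} G.~Ambrus, I.~B\'ar\'any. Longest convex chains. arXiv:0906.5452.

\bibitem{An} T.~Anti\'c, M.~Balko, K.~Furukawa, J.~Gli\v{s}i\'c, P.~Valtr. The Erd\H{o}s--Szekeres theorem for not too restricted point sets. arXiv:2612.29202.

\bibitem{BF} I.~B\'ar\'any, Z.~F\"uredi. On the shape of the convex hull of random points. Probab. Theory Related Fields 77 (1988), 231--240.

\bibitem{BC} G.~Bonnet, G.~Chasapis, J.~Grote, D.~Temesvari, N.~Turchi. Threshold phenomena for high-dimensional random polytopes. arXiv:1802.04089.

\bibitem{BO} G.~Bonnet, E.~O'Reilly. Facets of spherical random polytopes. arXiv:1908.04033.

\bibitem{GKW} P.~Giannopoulos, C.~Knauer, D.~Werner. On the computational complexity of Erd\H{o}s--Szekeres and related problems in $\mathbf{R}^3$. Proc. European Symposium on Algorithms, 2013.

\bibitem{GT} A.\,N.~Gorban, I.\,Y.~Tyukin. Stochastic separation theorems. Neural Networks 94 (2017), 255--259.

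\bibitem{SW} R.~Schneider, W.~Weil. Stochastic and Integral Geometry. Springer, 2008.

\bibitem{S} S.\,V.~Sidorov. On the $1$-convexity of random points in the $d$-dimensional spherical layer. arXiv:1806.04732.

\bibitem{SZ} S.\,V.~Sidorov, N.\,Yu.~Zolotykh. Linear and Fisher separability of random points in the $d$-dimensional spherical layer. arXiv:2002.01306.

\bibitem{VC} V.\,N.~Vapnik, A.\,Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16 (1971), 264--280.

\end{thebibliography}

\end{document}
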